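# A SHORT PROOF OF A CORRECTED DIMENSION REDUCTION THEOREM FOR MSTAB

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recycling method Mstab of Neuenhofen and Greif rests on a theorem which states that certain spaces are nested, contain the recycled data, and lose $s$ dimensions in every step after the $p$th. We show that the last assertion is false as published, and we give a short, self-contained proof of a corrected theorem. The first two assertions need no hypothesis. For $s=1$ the dimension bound holds if no eigenvector in the initial space is orthogonal to the shadow vector. For $s\ge2$ it holds with equality for almost every shadow matrix, provided that the first $p$ stabilization scalars are fixed beforehand. This proviso cannot be dropped. For $s\ge 2$ and almost every shadow matrix we also prove a weaker termination bound that is valid for all choices of the scalars.

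**Key words.** induced dimension reduction, Krylov subspace recycling, Mstab, Sonneveld spaces, generic rank

**AMS subject classifications.** 65F10, 15A03, 93C05

## 1. Introduction

We study the subspaces behind a short-recurrence solver for two linear systems

$$Ax^{(1)}=b^{(1)},\qquad Ax^{(2)}=b^{(2)},\qquad A\in\mathbb C^{N\times N},\tag{1.1}$$

the second of which becomes available only after the first has been solved. Let $r_0^{(1)}$ and $r_0^{(2)}$ be the initial residuals, and write $\mathcal K_k(A;v)=\operatorname{span}\{v,Av,\dots,A^{k-1}v\}$.

Induced dimension reduction (IDR) methods [11, 10, 9] confine their residuals to shrinking spaces. Each space arises from the previous one by intersecting it with $\operatorname{range}(P)^\perp$, where $P\in\mathbb C^{N\times s}$ is the *shadow matrix*, and multiplying by a factor $I-\omega_jA$. Sonneveld and van Gijzen [10] proved that the spaces are nested, and that they eventually vanish under an assumption on invariant subspaces. They treat a loss of $s$ dimensions per step as the generic case, which that assumption alone does not guarantee.

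The method Mstab [8] carries this principle over to (1.1). Its $\mathcal M$-spaces are obtained by adding $r_0^{(2)}$ back in each of the first $p$ steps. Their nestedness was proved, in greater generality, by Neuenhofen [6]. The main theorem of Neuenhofen and Greif [8, Theorem 2] further asserts a loss of $s$ dimensions in every later step. The argument outlined there encloses the $\mathcal M$-spaces in larger spaces built from block Krylov subspaces of $A^H$, and refers to the thesis [7] for details.

This dimension bound cannot be proved at its published strength, because it is false. Under the published hypothesis it fails for every $N>s\ge2$ and every $p$. We prove the rest of the theorem without any hypothesis. We recover the bound for $s=1$ under the hypothesis of [10], and for $s\ge2$ for almost every $P$ when $\omega_1,\dots,\omega_p$ are fixed.

For ordinary IDR spaces, the generic case amounts to a block Krylov matrix having full rank; see [5] and [6, section 2.2]. Full rank for a random starting block is known in various settings. For instance, Chen et al. [2, Proposition 4.2] prove it for symmetric matrices with distinct eigenvalues by exhibiting one good block. Our proof allows an arbitrary $A$, accommodates the added vector, and needs no such construction. It shows that if the dimension reduction fell short, a small change of $P$ would increase a rank that is already maximal.

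The ingredients are classical. The inductions in section 3.1 are those of [10, 6]. The perturbation in Lemma 1 is the maximal-rank argument associated with Flanders [4]. Lemma 2 is an instance of the principle that a linear system with more outputs than inputs generically has no zeros [3, 12]. The subspace $\mathcal W$ in Lemma 3 is a controlled invariant subspace in the sense of Basile and Marro [1]. Our contribution is to combine these ideas for $\mathcal M$-spaces, and we prove each of the statements that we use.

The paper is arranged as follows. Section 2 recalls the spaces and gives counterexamples to the published statement. Section 3 states and proves the corrected theorem. Section 4 treats scalars that depend on $P$, and section 5 contains closing remarks.

## 2. IDR spaces and $\mathcal M$-spaces

Throughout, $1\le s<N$ and $p\ge1$ are integers, $P\in\mathbb C^{N\times s}$ has rank $s$, and $\omega_1,\omega_2,\dots$ are nonzero complex numbers. We abbreviate

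$$r:=r_0^{(2)},\qquad \mathcal R:=\operatorname{span}\{r\},\qquad \mathcal S:=\operatorname{range}(P)^\perp=\ker P^H,\qquad B_j:=I-\omega_jA.$$

We put $\mathcal R_j:=\mathcal R$ for $j\le p$ and $\mathcal R_j:=\{0\}$ for $j>p$.

**DEFINITION 1** (IDR spaces and $\mathcal M$-spaces [8]). *Let $\mathcal G_0:=\mathcal K_N(A;r_0^{(1)})$ and $\mathcal M_0:=\mathcal G_0+\mathcal K_N(A;r)$. For $j\ge1$ let*

$$\mathcal G_j:=B_j(\mathcal G_{j-1}\cap\mathcal S),\qquad \mathcal M_j:=B_j(\mathcal M_{j-1}\cap\mathcal S)+\mathcal R_j.\tag{2.1}$$

The space $\mathcal M_0$ is $A$-invariant, and we denote its dimension by $n$. Theorem 2 of [8] assumes that $\operatorname{range}(P)\cap\mathcal M_0$ contains no nonzero $A$-invariant subspace, and it asserts the following:

- **(a)** $\mathcal M_j\subset\mathcal M_{j-1}$ for all $j\ge1$;
- **(b)** $\dim\mathcal M_j\le\max\{0,\dim\mathcal M_{j-1}-s\}$ for all $j>p$;
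- **(c)** $\mathcal G_p\subset\mathcal M_p$ and $r\in\mathcal M_p$.

The hypothesis in [10] concerns $\mathcal S$ rather than $\operatorname{range}(P)$. In the present setting it reads

$$\mathcal M_0\cap\mathcal S\ \text{ contains no nonzero $A$-invariant subspace.}\tag{H}$$

Our first example shows that (b) fails under the published hypothesis even for $s=1$. The second shows that passing to (H) does not repair it for any $s\ge2$.

*Example 2.1.* Let $A=\operatorname{diag}(1,2,3)$, $r_0^{(1)}=r=(1,1,1)^T$, $P=(0,1,1)^T$, and $\omega_j=1/4$. The line $\operatorname{range}(P)$ is not invariant. However, $e_1\in\mathcal M_0\cap\mathcal S$ and $B_je_1=\frac34e_1$, so $e_1$ lies in every $\mathcal M_j$. This contradicts (b).

*Example 2.2.* Let $N>s\ge2$ and $m:=N-s$, and let $p$ and the $\omega_j$ be arbitrary. Take the cyclic shift $Ae_i=e_{i+1}$ for $i<N$, $Ae_N=e_1$, together with

$$r_0^{(1)}=r=e_1,\qquad P=[e_{m+1},\dots,e_N].$$

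No eigenvector of $A$ has a zero entry. Hence neither $\operatorname{range}(P)$ nor $\mathcal S$ contains a nonzero invariant subspace, and both hypotheses hold.

Identify $f(A)e_1$ with the polynomial $f$ of degree less than $N$. Then $\mathcal S$ consists of the polynomials of degree less than $m$, and $\mathcal R$ consists of the constants. By (2.1), each of $\mathcal M_1,\dots,\mathcal M_p$ is the space of polynomials of degree at most $m$. Induction on $d$ then gives

$$\mathcal M_{p+d}=\Big\{g(z)\prod_{k=1}^d(1-\omega_{p+k}z):\ \deg g\le m-d\Big\},\qquad 0\le d\le m.$$

The dimension therefore falls by exactly one in each of these steps. In particular $\dim\mathcal M_{p+1}=m$, whereas (b) allows at most $\max\{0,m+1-s\}<m$.

## 3. The corrected theorem and its proof

"Almost every" refers to Lebesgue measure on $\mathbb C^{N\times s}$. Such statements hold with probability one for a complex Gaussian $P$. We use repeatedly that the zero set of a nonzero polynomial is a null set.

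**THEOREM 1** (properties of $\mathcal M$-spaces). *Statements* (a) *and* (c) *hold for all data. Furthermore:*

**(b1)** *If* (H) *holds, then $\dim\mathcal M_j\le\max\{0,\dim\mathcal M_{j-1}-1\}$ for all $j>p$. In particular,* (b) *holds if $s=1$ and* (H) *is satisfied.*

**(b2)** *Let $s\ge2$, and fix $A$, $r_0^{(1)}$, $r$, $p$, and $\omega_1,\dots,\omega_p$. Then, for almost every $P$ and every choice of $\omega_{p+1},\omega_{p+2},\dots$,*

$$\dim\mathcal M_j=\max\{0,\dim\mathcal M_{j-1}-s\}+\dim\mathcal R_j\qquad\text{for all } j\ge1.\tag{3.1}$$

*In particular,* (b) *holds with equality for these $P$.*

Example 2.2 shows that (b1) is sharp for every $s\ge2$, and that "almost every $P$" in (b2) cannot be replaced by (H).

### 3.1. Nestedness and strict decrease

*Proof of* (a). We have $\mathcal M_1\subset\mathcal M_0$ because $\mathcal M_0$ is invariant and contains $r$. Suppose that $\mathcal M_j\subset\mathcal M_{j-1}$, and let $x\in\mathcal M_j\cap\mathcal S$. Then $x\in\mathcal M_{j-1}\cap\mathcal S$, so $B_jx\in\mathcal M_j$. Hence $Ax=(x-B_jx)/\omega_j$ lies in $\mathcal M_j$, and so does $B_{j+1}x$. Since also $\mathcal R_{j+1}\subset\mathcal R_j\subset\mathcal M_j$, we obtain $\mathcal M_{j+1}\subset\mathcal M_j$. □

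*Proof of* (c). The inclusion $\mathcal G_0\subset\mathcal M_0$ is preserved by each step of (2.1), and $r\in\mathcal R_p\subset\mathcal M_p$. □

*Proof of* (b1). If the dimension does not fall in a step $j>p$, then (a) gives $\mathcal M_{j-1}=B_j(\mathcal M_{j-1}\cap\mathcal S)$. Comparing dimensions shows that $\mathcal M_{j-1}\subset\mathcal S$. Thus $\mathcal M_{j-1}$ is invariant under $B_j$, and hence under $A$. By (H) it is $\{0\}$. □

### 3.2. Reduction by $s$ dimensions

We record a whole run of the recursion (2.1) as the columns of one matrix $X$. All the orthogonality conditions then become the single equation $P^HX=0$. For a subspace $\mathcal T\subset\mathbb C^{N\times k}$ that does not depend on $P$, consider the linear map

$$\Phi_P:\mathcal T\to\mathbb C^{s\times k},\qquad \Phi_P(X):=P^HX.$$

**LEMMA 1** (maximal rank). *For almost every $P$, either $\Phi_P$ is surjective or every matrix in its kernel has linearly dependent columns.*

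*Proof.* The minors of $\Phi_P$ are polynomials in the entries of $P^H$. Hence its rank takes its largest possible value $\rho$ for almost every $P$. Fix such a $P$, and choose $X_1,\dots,X_\rho\in\mathcal T$ whose images form a basis of the range.

Suppose that some $Z$ lies outside the range and that some $X$ in the kernel has independent columns. Then there is a matrix $Q$ with $Q^HX=Z$. For real $\varepsilon\ne0$ we have $\Phi_{P+\varepsilon Q}(X)=\varepsilon Z$, so the range of $\Phi_{P+\varepsilon Q}$ contains

$$(P+\varepsilon Q)^HX_1,\ \dots,\ (P+\varepsilon Q)^HX_\rho,\ Z.$$

These $\rho+1$ matrices are independent at $\varepsilon=0$, and hence for small $\varepsilon$. This contradicts the maximality of $\rho$. □

To rule out dependent columns we need a version of (H) that takes the added vector into account. For $\lambda\in\mathbb C$ put

$$\mathcal E_\lambda:=\{x\in\mathcal M_0:\ (A-\lambda I)x\in\mathcal R\}.$$

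**LEMMA 2** (absence of zeros). *Let $s\ge2$. Almost every $P$ satisfies*

$$\mathcal R\cap\mathcal S=\{0\}\qquad\text{and}\qquad\mathcal E_\lambda\cap\mathcal S=\{0\}\quad\text{for all }\lambda\in\mathbb C.\tag{3.2}$$

*Proof.* Division of polynomials by $z-\lambda$ gives $\mathcal M_0=(A-\lambda I)\mathcal M_0+\operatorname{span}\{r_0^{(1)},r\}$. The map $\mathcal M_0\to\mathcal M_0/\mathcal R$ induced by $A-\lambda I$ therefore has rank at least $n-2$, and its kernel $\mathcal E_\lambda$ has dimension at most $2$. On any fixed subspace of dimension at most $s$, almost every $P^H$ is injective. This settles $\mathcal R$, and it settles $\mathcal E_\lambda$ for the finitely many eigenvalues $\lambda$ of $A$.

For all other $\lambda$, the space $\mathcal E_\lambda$ is spanned by $v_\lambda:=(A-\lambda I)^{-1}r$, so we may assume $r\neq0$. Let $q_1,q_2$ be the first two columns of $P$, and fix $q_1$ with $q_1^Hr\ne0$. The rational function $\lambda\mapsto q_1^Hv_\lambda$ is not identically zero, because $\lambda v_\lambda\to-r$ as $\lambda\to\infty$. Thus only finitely many $v_\lambda$ are orthogonal to $q_1$, and almost every $q_2$ is orthogonal to none of these. Fubini's theorem completes the proof. □

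**DEFINITION 2** (chains). *A matrix $[x_0,\dots,x_j]$ with columns in $\mathcal M_0$ is a* chain *if for each $i=1,\dots,j$ there are scalars $\alpha_i$ and $\beta_i\ne0$ such that*

$$x_i-(\alpha_iI+\beta_iA)x_{i-1}\in\mathcal R.$$

**LEMMA 3** (full rank on chains). *If $P$ satisfies* (3.2)*, then every nonzero chain $X$ with $P^HX=0$ has independent columns. Consequently, if $s\ge2$ and $\mathcal T$ is a fixed linear space of chains, then $\Phi_P$ is injective or surjective for almost every $P$.*

*Proof.* We have $x_0\ne0$, since otherwise the first nonzero column would lie in $\mathcal R\cap\mathcal S$. If the columns are dependent, then for some $m\ge1$ the column $x_m$ belongs to

$$\mathcal W:=\operatorname{span}\{x_0,\dots,x_{m-1}\}\ne\{0\}.$$

The chain relations for $i\le m$ now give $A\mathcal W\subset\mathcal W+\mathcal R$. By prescribing it on a basis, we can choose a linear map $F:\mathcal W\to\mathcal W$ with $Aw-Fw\in\mathcal R$ for all $w\in\mathcal W$. An eigenvector of $F$ with eigenvalue $\lambda$ lies in $\mathcal E_\lambda\cap\mathcal S$, contrary to (3.2).

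The second assertion follows from the first together with Lemmas 1 and 2. □

*Proof of* (b2). First fix all the $\omega_j$. For $j\ge0$ define the linear space of chains

$$\mathcal T_j:=\big\{[x_0,\dots,x_j]:\ x_0\in\mathcal M_0,\ \ x_i-B_ix_{i-1}\in\mathcal R_i\ \text{ for } 1\le i\le j\big\},$$

which does not depend on $P$. By (2.1) and induction on $j$,

$$\mathcal M_j=\{x_j:\ [x_0,\dots,x_j]\in\mathcal T_j,\ \ x_0,\dots,x_{j-1}\in\mathcal S\}.\tag{3.3}$$

By Lemmas 2 and 3, almost every $P$ satisfies (3.2) and makes $\Phi_P$ injective or surjective on each of the countably many $\mathcal T_j$. Fix such a $P$.

If $\Phi_P$ is injective on $\mathcal T_j$, then (3.3) gives $\mathcal M_j\cap\mathcal S=\{0\}$, which also forces $\dim\mathcal M_j\le s$. If it is surjective, then it attains every matrix $[0,\dots,0,y]$, and (3.3) gives $P^H\mathcal M_j=\mathbb C^s$. In both cases

$$\dim(\mathcal M_j\cap\mathcal S)=\max\{0,\dim\mathcal M_j-s\}.$$

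By (3.2) with $\lambda=1/\omega_{j+1}$, the matrix $B_{j+1}$ maps no nonzero vector of $\mathcal M_0\cap\mathcal S$ into $\mathcal R$. So it is injective on $\mathcal M_j\cap\mathcal S$, and the sum in (2.1) is direct. This proves (3.1).

It remains to check that the same $P$ serves for all $\omega_{p+1},\omega_{p+2},\dots$. Neither (3.2) nor $\mathcal T_0,\dots,\mathcal T_p$ involves these scalars. For $j>p$, the columns $x_p,\dots,x_j$ of a member of $\mathcal T_j$ are $f_0(A)x_p,\dots,f_{j-p}(A)x_p$, where

$$f_i(z)=\prod_{k=1}^i(1-\omega_{p+k}z).$$

These polynomials form a basis of the polynomials of degree at most $j-p$, with $f_0=1$. Changing the scalars therefore replaces $\mathcal T_j$ by $\mathcal T_jU$ for one invertible matrix $U$. Since $P^H(XU)=(P^HX)U$, this affects neither the injectivity nor the surjectivity of $\Phi_P$. □

Formula (3.1) also gives the exact size of the Petrov spaces $\mathcal C_j:=\mathcal M_0\cap\mathcal M_j^\perp$, which are estimated in [8, Lemma 2].

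**COROLLARY 1** (Petrov spaces). *Let $s\ge2$ and $r\ne0$, and let $P$ be as in* (b2)*. Then*

$$\dim\mathcal C_j=\begin{cases}\min\{n-1,\ j(s-1)\},& j\le p,\\[2pt] \min\{n,\ p(s-1)+(j-p)s\},& j>p.\end{cases}$$

*Proof.* We have $\dim\mathcal C_j=n-\dim\mathcal M_j$. Apply (3.1) repeatedly, with $\dim\mathcal R_j=1$ for $j\le p$ and $\dim\mathcal R_j=0$ for $j>p$. □

If $r=0$, then $\mathcal M_j=\mathcal G_j$. Hence (b2) also contains the generic IDR theorem: for $s\ge2$, fixed scalars, and almost every $P$, we have $\dim\mathcal G_j=\max\{0,\dim\mathcal G_0-js\}$.

## 4. Adaptive choice of the scalars

In Mstab the scalars come from residual minimization, so they depend on $P$. Statement (b2) permits this for $\omega_{p+1},\omega_{p+2},\dots$, but not for $\omega_1,\dots,\omega_p$. In this section we prove a bound that permits it for all of them, and then we show that the restriction in (b2) is necessary.

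Both arguments use the linear spaces of chains

$$\mathcal Y_k:=\big\{[y_0,\dots,y_k]:\ y_0\in\mathcal M_0,\ \ y_i-Ay_{i-1}\in\mathcal R\ \text{ for }1\le i\le k\big\}.$$

They involve neither $p$ nor the scalars, and $\dim\mathcal Y_k=n+k\dim\mathcal R$.

**PROPOSITION 1** (termination for all scalars). *Let $s\ge2$, and fix $A$, $r_0^{(1)}$, and $r$. For almost every $P$, the following holds simultaneously for all $p\ge1$ and all nonzero $\omega_1,\omega_2,\dots$:*

$$\mathcal M_j=\{0\}\qquad\text{whenever } j>p\ \text{ and }\ j(s-1)\ge n-1.$$

*Proof.* By Lemmas 2 and 3, almost every $P$ satisfies (3.2) and makes $\Phi_P$ injective or surjective on every $\mathcal Y_k$. For $j$ as stated we have $\dim\mathcal Y_{j-1}\le n+j-1\le js$, so $\Phi_P$ is injective on $\mathcal Y_{j-1}$.

By (3.3), any vector of $\mathcal M_{j-1}\cap\mathcal S$ is the last column of a chain $X=[x_0,\dots,x_{j-1}]$ with $P^HX=0$. The spaces $\mathcal W_i:=\operatorname{span}\{x_0,\dots,x_i\}\subset\mathcal S$ satisfy $A\mathcal W_{i-1}\subset\mathcal W_i+\mathcal R$. Starting from $y_0:=x_0$, we can therefore choose $y_i\in\mathcal W_i$ with $y_i-Ay_{i-1}\in\mathcal R$.

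The resulting member of $\mathcal Y_{j-1}$ lies in the kernel of $\Phi_P$. Hence $x_0=0$, and Lemma 3 gives $X=0$. Thus $\mathcal M_{j-1}\cap\mathcal S=\{0\}$, and $\mathcal M_j=\mathcal R_j=\{0\}$. □

*Example 4.1.* Take any data with $n=5$, $s=2$, $p=1$, and $r\ne0$. We show that for almost every $P$ there is an $\omega_1\ne0$ for which (b) fails.

Parametrize the seven-dimensional space $\mathcal Y_2$ by $y_0,u_1,u_2$, where

$$y_1=Ay_0+u_1r,\qquad y_2=Ay_1+u_2r.$$

The target space $\mathbb C^{2\times3}$ has dimension six, so the kernel of $\Phi_P$ contains a nonzero chain. By Lemma 3, for almost every $P$ the map $\Phi_P$ is injective on the two six-dimensional subspaces $u_1=0$ and $u_2=0$. Our chain therefore has $u_1u_2\ne0$. We may also assume that (3.2) holds and that $\dim(\mathcal M_0\cap\mathcal S)=3$.

Put $\omega_1:=u_1/u_2$ and $x:=y_0-\omega_1y_1$. Then $x\ne0$ by Lemma 3, and

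$$x=B_1y_0-\omega_1u_1r\in\mathcal M_1\cap\mathcal S,\qquad Ax=y_1-\omega_1y_2\in\mathcal S.$$

It follows that $B_2x\in\mathcal M_2\cap\mathcal S$ and $B_3B_2x\in\mathcal M_3$. The latter vector is nonzero by (3.2). But $\dim\mathcal M_1\le4$, so (b) would force $\mathcal M_3=\{0\}$.

Proposition 1 gives $\mathcal M_4=\{0\}$ for these data, so its bound is attained here.

## 5. Concluding remarks

Parts (a) and (c) of [8, Theorem 2] hold unconditionally, while part (b) is false as printed. Under (H), the largest reduction that can be guaranteed in each step after the $p$th is one dimension. For $s\ge2$ and fixed $\omega_1,\dots,\omega_p$, almost every $P$ gives the full reduction by $s$. The proof consists of one perturbation of $P$ and the observation that a dependent chain produces a zero. It needs no normal form of $A$ and no estimate of the dimension of a block Krylov subspace.

Our results concern the spaces themselves, and they do not address breakdowns or rounding errors in an implementation. We have also not determined whether the values $\omega_1,\dots,\omega_p$ produced by residual minimization almost surely avoid the exceptional values seen in Example 4.1. For those scalars, the bounds proved here are (b1) and Proposition 1.
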